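\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\operatorname{Prox}_{\eta,h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A M\"obius Function Decides the Convergence of Decoupled Asynchronous Proximal SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decoupled asynchronous proximal SVRG (DAP-SVRG), the server adds stale proximal increments without damping them. We ask which orders of arrival make this method converge to a solution at which the regularizer has a kink. For generic problems and small learning rates, the answer depends on one integer: the M\"obius function of the happens-before order of an epoch. The method is locally linearly convergent if and only if this integer vanishes with positive probability. Thus two alternating workers succeed exactly when the epoch length is $1$ modulo $3$, while any number of workers succeed under arbitrarily small timing jitter. With exponential computation times we prove global linear convergence for every Lipschitz convex regularizer and almost every linear perturbation of the loss. However, the wait before convergence can be exponential in the number of workers. For polyhedral regularizers, a short sequential tail in each epoch removes the wait.
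\end{abstract}

\section{Introduction}
We study the regularized finite sum
\begin{equation}
\min_{x\in\R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with smooth convex losses $f_i$ and a convex regularizer $h$. Typical choices of $h$ are the Lasso, group Lasso and fused Lasso penalties and the nuclear norm. They are useful because the solution $x^*$ tends to lie at a kink of $h$.

Variance reduction solves strongly convex problems of this form at a linear rate \cite{jz,xz}, and it has asynchronous versions \cite{reddi,mania,meng}. To relieve the server of an expensive proximal map, Li et al.\ \cite{li} let the workers evaluate it and return an increment. Huo, Gu and Huang \cite{huo} combined this protocol with SVRG and stated a linear rate under bounded delays. Their proof adds a hypothesis: one proximal step removes only a very small fraction of the optimality gap. Near a kink one step can remove the whole gap, so their argument leaves this case open.

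The other guarantees that we know restrict or change the update. ARock \cite{arock}, applied to a single block with delays at most $\tau$, multiplies increments by a factor below $1/(2\tau+1)$; see \cite{hannah} for unbounded delays. ProxASAGA \cite{ped} adds undamped increments, but it needs $\tau\le1/(10\sqrt\Delta)$, where $\Delta$ is the largest fraction of samples that touch one block. On dense data this allows no delay. The method of \cite{dave} tolerates any delays by averaging the latest contributions of all workers, which is a different iteration.

In this paper we keep DAP-SVRG unchanged and ask which schedules make it converge. Across a kink, the linearized epoch multiplies the error by an \emph{integer} that does not depend on the learning rate. An integer can shrink an error only by being zero. We show that an occasional zero is enough, however large the other multipliers are (Theorem~\ref{local}). We then prove global linear convergence without damping or sparsity, for any number of workers (Theorems~\ref{global} and~\ref{poly}). Finally, we show that an exponentially long wait can precede it (Theorem~\ref{slow}).

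\section{Schedules of the Decoupled Method (DAP-SVRG)}
There are $K$ workers. Epoch $s$ begins with all of them reading the snapshot $x_0=\tilde x_s$ and its full gradient. At update $t=0,\dots,m-1$, worker $k_t$ delivers a job and reads the new iterate. We call the word $(k_0,\dots,k_{m-1})$ the \emph{schedule}. Job $t$ was computed at $x_{d(t)}$, where $d(t)=1+\max\{t'<t:k_{t'}=k_t\}$, or $d(t)=0$ if there is no such $t'$. With $\Prox(z)=\arg\min_y\{h(y)+\|y-z\|^2/(2\eta)\}$, the method is
\begin{align}
v_t&=\nabla f_{i_t}(x_{d(t)})-\nabla f_{i_t}(x_0)+\nabla f(x_0),\nonumber\\
x_{t+1}&=x_t+\Prox(x_{d(t)}-\eta v_t)-x_{d(t)}.\label{dap}
\end{align}
Then $\tilde x_{s+1}=x_m$, and unfinished jobs are dropped.

Update $t$ is \emph{fresh} if $d(t)=t$. A schedule is \emph{serial} if all its updates are fresh. Workers are \emph{memoryless} if the $k_t$ are independent and uniform. This is the law produced by i.i.d.\ exponential computation times, as in \cite{mit}.

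To a schedule we attach the integer $\chi=\chi_m$, where
\begin{equation}\label{chi}
\chi_0=1,\qquad\chi_{t+1}=\chi_t-\chi_{d(t)}.
\end{equation}
It has a combinatorial meaning. Say that job $t$ \emph{happens before} job $t'$ if $t<d(t')$. Since $\chi_t=1-\sum_{j<t}\chi_{d(j)}$, repeated substitution gives
\[
\chi=\sum_{j\ge0}(-1)^j\,\#\{\text{chains of $j$ jobs}\}.
\]
By Hall's theorem \cite[Section 3.8]{stanley}, $-\chi$ is the M\"obius function of this order, evaluated between an added least element and an added greatest element. If the last update is fresh, then $\chi=0$.

\section{Convergence Analysis}
The following assumptions hold throughout.

\begin{assumption}
Each $f_i$ is convex, twice continuously differentiable and $L$-smooth, and $f$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}
The regularizer $h$ is closed, proper and convex.
\end{assumption}
\begin{assumption}
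The schedules of different epochs are i.i.d.\ (possibly deterministic). The samples $i_t$ are independent, uniform on $\{1,\dots,n\}$, and independent of the schedules.
\end{assumption}

Write $g^*=-\nabla f(x^*)\in\partial h(x^*)$. For $\Lambda\ge L$, call $(\eta,m)$ \emph{$\Lambda$-admissible} if
\begin{equation}\label{adm}
\eta+\Lambda K^2\eta^2\le\frac{\mu}{512\Lambda^2},\qquad m\ge\frac3{\eta\mu}.
\end{equation}
We first show that every schedule converges up to a floor. The proof uses the perturbed iterates of \cite{mania}, with missing updates counted by worker as in \cite{mbew}.

\begin{lemma}\label{epoch}
Let $h$ be $G$-Lipschitz, let $(\eta,m)$ be $L$-admissible, and put $\varepsilon=400\eta KLG^2/\mu^2$. For every fixed schedule and every $x_0$,
\[
\E\|x_m-x^*\|^2\le\tfrac14\|x_0-x^*\|^2+\varepsilon .
\]
For a serial schedule the term $\varepsilon$ can be omitted.
\end{lemma}

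To go below the floor we linearize. Call $x^*$ \emph{regular} if $\Prox$ is differentiable at $x^*+\eta g^*$ for some $\eta>0$. The next lemma is essentially due to Rockafellar \cite{rock}; we include a proof.

\begin{lemma}\label{reg}
(i) If $x^*$ is regular, there are a subspace $V$ and a positive semidefinite operator $Q$ on $V$ such that, for every $\eta>0$, the derivative of $\Prox$ at $x^*+\eta g^*$ is $(I+\eta Q)^{-1}\Pi_V$. Here $\Pi_V$ is the orthogonal projection. If $\partial h(x^*)$ is not a singleton, then $V\ne\R^d$.

(ii) For Lebesgue almost every $\zeta\in\R^d$, the problem with losses $f_i-\ip{\zeta}{\cdot}$ has a regular solution.
\end{lemma}

We write $e^\perp=e-\Pi_Ve$. Our first result is an exact criterion for local linear convergence.

\begin{theorem}\label{local}
Let $x^*$ be regular and let $(\eta,m)$ be $(L+\|Q\|)$-admissible.

(a) Suppose that $\Pr(\chi=0)>0$ or $V=\R^d$. For every $\gamma\in(0,1)$ there are $C,r>0$ such that, whenever $\|\tilde x_0-x^*\|\le r$,
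\[
\Pr\Big(\|\tilde x_s-x^*\|\le C(2/3)^s\|\tilde x_0-x^*\|\ \text{ for all }s\Big)\ge1-\gamma .
\]

(b) Suppose that $\Pr(\chi=0)=0$ and $V\ne\R^d$. Fix any $s$ and any $e\notin V$. For all small $\lambda>0$, the method started at $x^*+\lambda e$ satisfies $\|\tilde x_s-x^*\|\ge\frac\lambda2\|e^\perp\|$ almost surely. Hence the conclusion of (a) fails, even if $2/3$ is replaced by any $\rho<1$.
\end{theorem}

Part (a) has no moment condition on $\chi$. A single epoch may therefore increase the expected error near $x^*$ by a large factor. Even so, linear convergence in expectation holds globally when the timing is random enough.

\begin{theorem}\label{global}
Let $h$ be Lipschitz, let $x^*$ be regular, and let $(\eta,m)$ be $(L+\|Q\|)$-admissible. Suppose that an epoch is serial with positive probability, as it is for any number of memoryless workers. Then there are $C<\infty$ and $\rho<1$ such that, for every $\tilde x_0$,
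\[
\E[P(\tilde x_s)-P(x^*)]\le C\rho^s\big(1+\|\tilde x_0-x^*\|^2\big).
\]
Moreover, $\limsup_s\|\tilde x_s-x^*\|^{1/s}\le2/3$ almost surely.
\end{theorem}

By Lemma~\ref{reg}(ii), this covers generic problems with each of the regularizers named in the introduction. The constants are not explicit, and the proof relies on rare events. For the Lasso and its relatives we can give an explicit rate.

\begin{theorem}\label{poly}
Let $h$ be $G$-Lipschitz, and suppose that $h$ is polyhedral or that $\partial h(x^*)$ has dimension $d$. Let $V^\perp\ne\{0\}$ be the subspace parallel to $\partial h(x^*)$. Suppose that $\partial h(x^*)-g^*$ contains the ball of radius $\delta>0$ around $0$ in $V^\perp$, and put $\ell=\lceil144KG^2/\delta^2\rceil$.

There is $c_0>0$, depending only on the problem, with the following property. If $\eta\le c_0/K$, $3\le\eta\mu m\le4$, and the last $\ell$ updates of an epoch are all fresh with probability $\pi>0$, then
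\[
\E\|\tilde x_s-x^*\|^2\le\Big(1-\frac\pi4\Big)^s\Big(\|\tilde x_0-x^*\|^2+\frac{4\varepsilon}\pi\Big).
\]
Also, almost surely $\tilde x_s\in x^*+V$ for all large $s$.
\end{theorem}

The last statement is active set identification, which is known for serial Prox-SVRG \cite{poon}. The server can force $\pi=1$ by listening to a single worker at the end of each epoch. This gives the rate $3/4$ per epoch with $\ell=O(K)$ sequential updates, however long the epoch is. Memoryless workers left to themselves have $\pi=K^{-\ell}$, so the bound allows a wait of $e^{O(K\log K)}$ epochs on a fixed problem.

\section{Examples}
\subsection{Fixed Timing and Jitter}
Let two workers alternate, so that no delay exceeds $1$. The sequence \eqref{chi} is $1,0,-1,-1,0,1,1,0,\dots$, with period $6$. By Theorem~\ref{local}, at a regular kink and for admissible parameters, local linear convergence holds \emph{if and only if $m\equiv1\pmod3$}.

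For instance, take $n=1$, $P(x)=x^2/2+|x|$ and $|x_0|\le\eta\le1$. Every proximal evaluation returns $0$, so $x_t=\chi_tx_0$. If $m\not\equiv1\pmod 3$, then $P(\tilde x_s)$ is constant. Hence the extra hypothesis in the proof of \cite{huo} cannot be dropped.

Now let $K$ be arbitrary, and let job durations be i.i.d.\ with a density that is positive on some interval $(\alpha,\beta)$, $0<\alpha<\beta$. Write $m-1=\sum_kn_k$ with $n_k\in\{q,q+1\}$. For large $m$ we have $q\beta>(q+1)\alpha$. Then, with positive probability, every worker $k$ finishes its $n_k$-th job near a common time, worker $1$ finishes last, and worker $1$ is the first to finish again. The last update is then fresh. So any amount of jitter gives local linear convergence for long epochs.

\subsection{Exponentially Slow Convergence}
Put $\theta=K^{-2}$, and consider two samples in $\R^2$ with a weighted group Lasso penalty:
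\begin{equation}\label{ex}
f_\pm(x)=\tfrac12\big(x^{(1)}\pm x^{(2)}\big)^2-\tfrac\theta2x^{(2)},\qquad h(x)=\big\|\big(x^{(1)},\theta x^{(2)}\big)\big\| .
\end{equation}
Here $\mu=1$, $L=2$, $G=1$ and $x^*=0$. The point $g^*=(0,\theta/2)$ is interior to $\partial h(0)$, so $x^*$ is regular with $V=\{0\}$. Theorem~\ref{global} therefore applies for admissible parameters. With memoryless workers, $\chi=0$ in at least one epoch in $K$ on average. The wait is nevertheless exponential.

\begin{theorem}\label{slow}
There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $\eta\le K^{-7}$ and $m\ge K^3$, and start on problem \eqref{ex} at $(0,\theta/300)$. With one worker, the method reaches $x^*$ exactly within $1/\eta$ updates. With $K$ memoryless workers, with probability at least $1-e^{-cK}$, each of the first $e^{cK}$ iterates satisfies $P(x)-P(x^*)\ge\eta/2$.
\end{theorem}

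The proof shows that the first coordinate oscillates and that the oscillation holds the second coordinate away from zero. A fortunate end of an epoch can stop the oscillation. Sampling noise then restarts it before the second coordinate has time to fall.

\section{Conclusion}
At a regular kink, local linear convergence of DAP-SVRG is decided by whether the M\"obius function of an epoch can vanish. Random timing makes it vanish occasionally, and the restart at each snapshot makes the cancellation last. Memoryless timing gives global linear convergence as well, but possibly after an exponential wait. We have not optimized the learning rate conditions, and we do not treat irregular solutions. The instance in Theorem~\ref{slow} depends on $K$. The true wait on a fixed nuclear norm problem remains open.

\appendix

\section{Proof of Lemma \ref{epoch}}\label{appA}
Relabel the jobs $j=1,\dots,m$ in increasing order of $d(t)$, breaking ties arbitrarily. Let job $j$ read $y_j$ and compute the proximal point $y_j'=y_j-\eta D_j$. Then
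\[
D_j=a_j+b_j,\qquad a_j=v_j-\nabla f(x^*),\qquad b_j\in\partial h(y_j')-g^* .
\]
Smoothness, the Lipschitz bound and monotonicity of $\partial h$ give
\begin{equation}\label{ab}
\|a_j\|\le L\|y_j-x^*\|+2L\|x_0-x^*\|,\quad\|b_j\|\le2G,\quad\ip{b_j}{y_j'-x^*}\ge0 .
\end{equation}
Put $\hat x_j=x_0-\eta\sum_{i\le j}D_i$ and $\hat e_j=\hat x_j-x^*$, so that $\hat x_m=x_m$. Every job included in $y_j$ precedes $j$, and each other worker has at most one preceding job that is not included. Hence $y_j-\hat x_{j-1}$ is a sum of at most $K-1$ terms $\eta D_i$ with $i<j$. Both $y_j$ and $\hat x_{j-1}$ are independent of the sample of job $j$.

Let $R_j^2=\E\|\hat e_j\|^2$, $R=\max_jR_j$ and $D^2=\max_j\E\|D_j\|^2$. Condition \eqref{adm} gives $\eta KL\le1/4$. By \eqref{ab}, $D\le L(R+\eta KD)+2LR+2G$, so $D\le4LR+3G$.

For an $L$-smooth convex $F$, adding the convexity and smoothness inequalities at $y$ gives
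\begin{equation}\label{three}
\ip{\nabla F(y)}{x-x^*}\ge F(x)-F(x^*)-\tfrac L2\|x-y\|^2 .
\end{equation}
With $F=f+\ip{g^*}{\cdot}$, this yields $\E\ip{a_j}{\hat e_{j-1}}\ge\frac\mu2R_{j-1}^2-\frac L2(\eta KD)^2$. By \eqref{ab}, $\E\ip{b_j}{\hat e_{j-1}}\ge-2G\eta KD$. Therefore
\[
R_j^2\le(1-\eta\mu)R_{j-1}^2+(\eta^2+LK^2\eta^3)D^2+4\eta^2KGD .
\]
Since $D^2\le32L^2R^2+18G^2$, the second term is at most $\eta\mu R^2/16+23\eta^2KG^2$. By Young's inequality, the third is at most $\eta\mu R^2/16+(12+256L/\mu)\eta^2KG^2$. Hence
\begin{equation}\label{rec}
R_j^2\le(1-\eta\mu)R_{j-1}^2+\eta\mu\big(\tfrac18R^2+\tfrac78\varepsilon\big).
\end{equation}
Unrolling gives $R_j^2\le(1-\eta\mu)^jR_0^2+\frac18R^2+\frac78\varepsilon$. So $R^2\le\frac87R_0^2+\varepsilon$, and $R_m^2\le(e^{-3}+\frac17)R_0^2+\varepsilon\le\frac14R_0^2+\varepsilon$.

In a serial epoch, nonexpansiveness gives $\|\hat e_j\|\le\|\hat e_{j-1}-\eta a_j\|$. Thus $R_j^2\le(1-2\eta\mu)R_{j-1}^2+9\eta^2L^2R^2$, and \eqref{rec} holds without $\varepsilon$. \qed

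\section{Proof of Lemma \ref{reg}}
(i) Let $W$ be the derivative for one value $\eta_0$. A proximal map is the $1$-Lipschitz gradient of a convex function, so $W$ is symmetric and $0\preceq W\preceq I$. Let $V$ be its range, and put
\[
Q=\big((W|_V)^{-1}-I\big)/\eta_0,\qquad\mathcal S=\{(e,Qe+\nu):e\in V,\ \nu\in V^\perp\}.
\]
Suppose that $g^*+g\in\partial h(x^*+e)$, and put $z=e+\eta_0g$. Then $e=Wz+o(\|z\|)$, and $(Wz,(z-Wz)/\eta_0)\in\mathcal S$. So $(e,g)$ is within $o(\|(e,g)\|)$ of $\mathcal S$.

Now take any $\eta$ and a small $z$. Apply this to $e=\Prox(x^*+\eta g^*+z)-x^*$ and $g=(z-e)/\eta$, which are both $O(\|z\|)$. We obtain $e'\in V$ with $e=e'+o(\|z\|)$ and $\Pi_Vz=(I+\eta Q)e'+o(\|z\|)$. This is the stated formula. If $\partial h(x^*)$ is not a singleton, then $\Prox$ is constant on a segment starting at $x^*+\eta g^*$, so its derivative is singular.

(ii) The solution $x^*(\zeta)$ is $1/\mu$-Lipschitz in $\zeta$. By Rademacher's theorem it is differentiable at almost every $\zeta$. Fix such a point. The map
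\[
z(\zeta)=x^*(\zeta)-\eta\big(\nabla f(x^*(\zeta))-\zeta\big)
\]
is differentiable there, and it has the Lipschitz inverse $z\mapsto\nabla f(\Prox z)+(z-\Prox z)/\eta$. Its derivative is therefore invertible, and its inverse is differentiable at $z(\zeta)$. So is $\Prox=x^*\circ z^{-1}$. \qed

\section{Proof of Theorem \ref{local}}
Each choice of schedule and samples defines a map $\Phi:x_0-x^*\mapsto x_m-x^*$. There are finitely many such maps, and each is Lipschitz and fixes $0$. If $x_0=x^*$, every proximal argument equals $x^*+\eta g^*$. By the chain rule, $\Phi$ therefore has a derivative $J$ at $0$.

Let $H_i=\nabla^2f_i(x^*)$, $H=\nabla^2f(x^*)$ and $W=(I+\eta Q)^{-1}\Pi_V$. Then $J$ maps $\xi_0$ to $\xi_m$, where
\begin{equation}\label{lin}
\xi_{t+1}=\xi_t-\xi_{d(t)}+W\big(\xi_{d(t)}-\eta H_{i_t}(\xi_{d(t)}-\xi_0)-\eta H\xi_0\big).
\end{equation}
The range of $W$ is $V$, so $\xi_t^\perp=\chi_t\xi_0^\perp$. In particular,
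\begin{equation}\label{normal}
(Je)^\perp=\chi\,e^\perp .
\end{equation}

(b) Over $s$ epochs, the derivative multiplies $e^\perp$ by a product of nonzero integers. There are finitely many compositions of $s$ maps. So, almost surely and uniformly, $\|\tilde x_s-x^*\|\ge\lambda\|e^\perp\|-o(\lambda)$.

(a) First let $\xi_0\in V$, so that all $\xi_t\in V$. On $V$ we have $I-W=\eta WQ$. Put $S=(I+\eta Q)^{-1/2}$ and $\xi_t=Sz_t$. Then \eqref{lin} becomes
\[
z_{t+1}=z_t-\eta\big(B_{i_t}(z_{d(t)}-z_0)+Bz_0\big),\qquad B_i=S(Q+\Pi_VH_i)S,
\]
where $B$ is the average of the $B_i$. We have $0\preceq B_i\preceq(L+\|Q\|)I$. Since $\eta\mu\le1$, we also have $B\succeq(Q+\mu I)(I+\eta Q)^{-1}\succeq\mu I$. This is \eqref{dap} for quadratic losses and $h=0$. Lemma~\ref{epoch} with $G=0$ gives
\begin{equation}\label{tangent}
\E\|S^{-1}Je\|^2\le\tfrac14\|S^{-1}e\|^2\qquad(e\in V).
\end{equation}

We combine \eqref{normal} and \eqref{tangent} through a small moment, a standard device in stochastic stability \cite{khas}. If $\Pr(\chi=0)>0$, then $\E|\chi|^p\to\Pr(\chi\ne0)<1$ as $p\downarrow0$. Fix $p\in(0,1]$ with $\E|\chi|^p<2^{-p}$. (If $V=\R^d$, take $p=1$; the terms in $e^\perp$ below vanish.) Define
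\[
\Psi(e)=\|S^{-1}\Pi_Ve\|^p+\Gamma\|e^\perp\|^p .
\]
This function is subadditive and comparable to $\|e\|^p$. By Jensen's inequality,
\[
\E\Psi(Je)\le2^{-p}\|S^{-1}\Pi_Ve\|^p+\big(\E\|S^{-1}\Pi_VJ\|^p+\Gamma\,\E|\chi|^p\big)\|e^\perp\|^p .
\]
For large $\Gamma$ this is at most $2^{-p}\Psi(e)$. Since $\Phi(e)=Je+o(\|e\|)$ uniformly, there is $\psi_0>0$ such that
\begin{equation}\label{drift}
\E\Psi(\Phi(e))\le(2/3)^p\Psi(e)\qquad\text{whenever }\Psi(e)\le\psi_0 .
\end{equation}

Write $e_s=\tilde x_s-x^*$. The process $(3/2)^{ps}\Psi(e_s)$, stopped when $\Psi(e_s)$ first exceeds $\psi_0$, is a nonnegative supermartingale. With probability at least $1-\gamma$ it never exceeds $\Psi(e_0)/\gamma$. If $\Psi(e_0)\le\gamma\psi_0$, it is never stopped on this event, which proves (a). \qed

\section{Proof of Theorem \ref{global}}
A serial schedule has $\chi=0$, so \eqref{drift} holds. Put $\psi=\min\{\Psi/\psi_0,1\}$. Then $\psi(e_s)$ is a supermartingale, and it contracts in expectation by $(2/3)^p$ whenever $\psi(e_s)<1$.

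Choose $R$ such that $R^2\ge8\varepsilon$ and $\psi=1$ outside the ball of radius $R$. By Lemma~\ref{epoch}, $\E\|e_N\|^2\le\frac12\|e_0\|^2$ whenever $\|e_0\|>R$ and $N\ge1$. By the serial case of that lemma, we can fix $N$ such that $\E\psi(e_N)\le1/2$ for all $\|e_0\|\le R$, conditionally on $N$ serial epochs. That event has positive probability. Treating the cases $\psi(e_0)<1$ and $\psi(e_0)=1$ separately, we find $q<1$ with
\[
\E\psi(e_N)\le q\,\psi(e_0)\qquad(\|e_0\|\le R).
\]
The epoch maps are Lipschitz, so on the same ball $\|e_N\|^2\le M\psi(e_0)$ for a constant $M$.

Let $U(e)=\psi(e)+\beta\|e\|^2$ with $\beta=(1-q)/(2M)$. Inside the ball, $\E U(e_N)\le\frac{1+q}2U(e_0)$. Outside it,
\[
\E U(e_N)\le1+\tfrac\beta2\|e_0\|^2\le\frac{1+\beta R^2/2}{1+\beta R^2}\,U(e_0).
\]
So $\E\|e_s\|^2$ decays geometrically along multiples of $N$, and hence along all $s$ by Lipschitz continuity. The first claim follows from $P(x^*+e)-P(x^*)\le\frac L2\|e\|^2+2G\|e\|$.

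By the Borel--Cantelli lemma, $e_s\to0$ almost surely. Apply Theorem~\ref{local}(a) at the first entrance into its ball of radius $r$. The asymptotic rate is then at most $2/3$ with probability at least $1-\gamma$, and $\gamma$ is arbitrary. \qed

\section{Proof of Theorem \ref{poly}}
Note that $\delta\le G$. Choose $0<r\le\delta/(6L)$ such that $\partial h(y)-g^*\subseteq V^\perp$ whenever $\|y-x^*\|\le r$. This is trivial if $V=\{0\}$. For polyhedral $h$ it holds because $\partial h(y)\subseteq\partial h(x^*)$ near $x^*$. Monotonicity against the points of the $\delta$-ball around $g^*$ gives
\begin{equation}\label{sharp}
\ip{b}{(y-x^*)^\perp}\ge\delta\|(y-x^*)^\perp\|\qquad\text{for such $y$ and all }b\in\partial h(y)-g^* .
\end{equation}
Put $r_0=r\mu/(64L)$. Take $c_0$ so small that $(\eta,m)$ is $L$-admissible and
\[
3\eta KG\le r/2,\qquad\eta KG^2\le\mu r^2/1000,\qquad\varepsilon\le r_0^2/4,\qquad\ell\le2/(\eta\mu).
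\]
We use the notation of Appendix~\ref{appA}. In the first two steps, let $\|x_0-x^*\|\le r_0$.

\emph{Step 1: the epoch stays near $x^*$.} We claim that, for all schedules and samples, and for all $j$,
\[
\|y_j-x^*\|\le r,\quad\|a_j\|\le\delta/2,\quad\|D_j\|\le3G,\quad\|y_j'-x^*\|\le r,\quad\|\hat e_j\|\le r/2 .
\]
Given the claim for earlier jobs, the first four bounds follow in order from \eqref{ab} and $3\eta KG\le r/2$. For the last, note that $a_j$ is within $2Lr_0$ of $\nabla f_i(y_j)-\nabla f_i(x^*)$, where $i$ is the sample. Apply \eqref{three} to $f_i-\ip{\nabla f_i(x^*)}{\cdot}$ and use \eqref{ab} to get
\[
\|\hat e_j\|^2\le\|\hat e_{j-1}\|^2+2\eta Lr_0r+24\eta^2KG^2 .
\]
Summing at most $4/(\eta\mu)$ such inequalities gives $\|\hat e_j\|^2\le r_0^2+r^2/8+0.096r^2\le r^2/4$.

\emph{Step 2: a fresh tail ends in $x^*+V$.} By Step 1 and \eqref{sharp},
\begin{equation}\label{pull}
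\ip{D_j}{(y_j'-x^*)^\perp}\ge\tfrac\delta2\|(y_j'-x^*)^\perp\| .
\end{equation}
Take the inner product of $y_j'-x^*=y_j-x^*-\eta D_j$ with $(y_j'-x^*)^\perp$. This gives
\begin{equation}\label{shrink}
\|(y_j'-x^*)^\perp\|\le\max\{0,\|(y_j-x^*)^\perp\|-\eta\delta/2\}.
\end{equation}
Put $N_j=\|\hat e_j^\perp\|$. Since $\|\hat x_{j-1}-y_j'\|\le3\eta KG$, inequality \eqref{pull} also gives
\[
N_j^2\le N_{j-1}^2-\eta\delta N_{j-1}+33\eta^2KG^2 .
\]
If $N_{j-1}\ge66\eta KG^2/\delta$, then $N_j\le N_{j-1}-\eta\delta/4$. Otherwise $N_j\le N_{j-1}+3\eta G\le72\eta KG^2/\delta$. As $m-\ell\ge1/(\eta\mu)\ge4r_0/(\eta\delta)$, we get $N_{m-\ell}\le72\eta KG^2/\delta$. If the last $\ell$ updates are fresh, then $x_{m-\ell}=\hat x_{m-\ell}$, and \eqref{shrink} gives $x_m\in x^*+V$.

If $x_0$ already lies in $x^*+V$, then \eqref{shrink} keeps the whole epoch there, under any schedule, and $D_j=\Pi_Va_j$. This is the method with $h=0$ for the losses $f_i+\ip{g^*}{\cdot}$ restricted to $x^*+V$. So Lemma~\ref{epoch} holds for this epoch without $\varepsilon$.

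\emph{Step 3: a Lyapunov function.} Let $\phi(e)=\min\{1,\|e\|^2/r_0^2\}$ for $e\in V$, and $\phi(e)=1$ otherwise. Put $U(e)=\|e\|^2+\beta\phi(e)$ with $\beta=4\varepsilon/\pi$. Let $e$ and $e'$ be the errors of two consecutive snapshots.
\begin{itemize}
\item If $\|e\|\le r_0$ and $e\in V$, then $\E U(e')\le U(e)/4$.
\item If $\|e\|\le r_0$ and $e\notin V$, then given a fresh tail, Step 2 and Lemma~\ref{epoch} yield $\E\phi(e')\le1/2$. Hence $\E U(e')\le\frac14\|e\|^2+\varepsilon+(1-\frac\pi2)\beta=\frac14\|e\|^2+(1-\frac\pi4)\beta$.
\item If $\|e\|>r_0$, then $\E U(e')\le\frac14\|e\|^2+\varepsilon+\beta\le\frac34\|e\|^2+(1-\frac\pi4)\beta$.
\end{itemize}
In every case $\E U(e')\le(1-\pi/4)U(e)$, which gives the rate. Finally, $\Pr(e_s\notin V)\le\E U(e_s)/\beta$ is summable. \qed

\section{Proof of Theorem \ref{slow}}
Number the updates consecutively across epochs, and draw the sample of a job when the job is issued. Rescale the iterate as $z=x/\eta=(u,w)$, and let $\tilde w$ be the value of $w$ at the current snapshot. A job that reads $z$ and draws the sign $\xi$ will later subtract $D=a+b$ from the rescaled iterate. Here
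\[
a=\eta\big(u+\xi(w-\tilde w),\ w+\xi(u-\tilde u)\big),
\]
with $\tilde u$ defined like $\tilde w$. By Moreau's decomposition, $b$ is the projection of $z-a$ onto $\mathcal E-g^*$, where $\mathcal E=\partial h(0)=\{(p,\theta q):p^2+q^2\le1\}$. The set $\mathcal E-g^*$ contains the ball of radius $\theta/2$ around $0$. As long as all iterates satisfy $\|z\|\le\|z_0\|=\theta/(300\eta)$, we have
\begin{equation}\label{small}
\|a\|\le\theta/100,\qquad\|D\|\le2,\qquad|D^{(2)}|\le2\theta .
\end{equation}

With one worker, $\|z_{t+1}\|=\operatorname{dist}(z_t-a,\mathcal E-g^*)\le\max\{0,\|z_t\|-0.49\theta\}$. This proves the first claim. From now on there are $K$ memoryless workers, $K$ is large, and $c>0$ denotes an absolute constant that may decrease from line to line.

\emph{Step 1: the iterates spread out.} A \emph{window} consists of $K$ consecutive updates of one epoch, not including its last update. Fix a window and a coordinate $i$, and condition on the past. Suppose that at least $K/100$ pending jobs have $|D^{(i)}|\ge\sigma>0$, and let $I$ be an interval of length $200\sigma$. We claim that, with probability at least $1-e^{-cK}$, at most $K/100$ of the iterates produced in the window have $z^{(i)}\in I$.

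Each worker is silent throughout the window with probability at least $1/4$. By McDiarmid's inequality, except with probability $e^{-cK}$, at least $K/800$ of the jobs above stay pending throughout. Cut the window into blocks of a constant length $B$ with $B^{-2/3}<1/800$. Call a block \emph{eligible} if at least $K/800$ jobs pending at its start have $|D^{(i)}|\ge\sigma$.

A worker appears twice in a block with probability at most $B^2/K$. Otherwise $z^{(i)}$ coincides in the block with a random walk whose i.i.d.\ steps $X$ are uniform on the $K$ values $-D^{(i)}$ pending at its start. For an eligible block there are two cases.
\begin{itemize}
\item Every interval of length $\sigma/2$ contains $X$ with probability at most $1-B^{-2/3}$. The Kolmogorov--Rogozin inequality \cite{rog} states that if every interval of a given length has mass at most $1-\omega$ under $X$, then every such interval has mass $O((j\omega)^{-1/2})$ under a sum of $j$ independent copies. So the walk visits $I$ an expected $O(B^{5/6})$ times.
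\item Some interval of length $\sigma/2$ has mass above $1-B^{-2/3}$. It contains a point of modulus at least $\sigma$, so all its points have the same sign and modulus at least $\sigma/2$. Between steps outside this interval, the walk is monotone and visits $I$ at most $401$ times. The expected number of visits is at most $401(1+B^{1/3})$.
\end{itemize}
Fix $B$ large, and then take $K$ large. An eligible block then has conditional expectation at most $B/200$ visits. By Azuma's inequality, the eligible blocks have at most $K/150$ visits in total, except with probability $e^{-cK}$. Fewer than $B\le K/300$ updates are left over, so the claim follows.

\emph{Step 2: a good event.} At the start of a window, let $\sigma_i$ be the $\lceil K/100\rceil$-th largest pending value of $|D^{(i)}|$. Call a job \emph{aligned} if $\xi u(w-\tilde w)\ge0$ at the point it reads. This has conditional probability at least $1/2$. Use Step 1, the inequalities of McDiarmid and Azuma, and a union bound. With probability at least $1-e^{-cK}$, the following hold during the first $e^{cK}$ updates.
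\begin{itemize}
\item[(G1)] Every worker appears among any $K^2$ consecutive updates.
\item[(G2)] In each window, at most $K/100$ iterates have $|u|<100\sigma_1$, and at most $K/100$ have $|w-\tilde w|<100\sigma_2$.
\item[(G3)] In each window, at least $0.6K$ distinct workers appear, and at least $0.49K$ of the issued jobs are aligned.
\end{itemize}
The rest of the proof is deterministic on this event.

\emph{Step 3: the bounds \eqref{small} persist.} Suppose that they have held so far. For $b'\in\mathcal E-g^*$, the projection inequality gives
\[
\ip{b}{z-a}\ge\ip{b'}{z-a}+\|b\|^2-\ip{b}{b'}\ge\ip{b'}{z-a}-\|b'\|^2/4 .
\]
Choosing $b'=\frac\theta2z/\|z\|$ shows that a job reading $z$ has $\ip{D}{z}\ge\frac\theta3\|z\|-1$. By (G1), the point read by the job delivered at time $t$ is within $2K^2$ of $z_t$. Therefore
\[
\|z_{t+1}\|^2\le\|z_t\|^2-\tfrac{2\theta}3\|z_t\|+10K^2+4 .
\]
The norm decreases when $\|z_t\|\ge20K^4$. Otherwise $\|z_{t+1}\|\le20K^4+2\le K^5/300\le\|z_0\|$. So \eqref{small} holds throughout.

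Since $P(x)-P(x^*)\ge\frac\eta2\theta w$, it suffices to prove that $\theta w\ge1$ throughout. Initially $\theta w=\theta^2/(300\eta)>3$, and one update changes $\theta w$ by at most $2\theta^2$. If $\eta<e^{-K}$, this already proves the theorem with $c\le1/2$. Assume therefore that $\eta\ge e^{-K}$.

\emph{Step 4: jobs read in the strip $1\le\theta w\le3$.} Every such job has the following properties.
\begin{itemize}
\item[(J1)] $|D^{(1)}|\ge1/3$ or $D^{(2)}\ge\theta/3$.
\item[(J2)] If the job is aligned, then $|D^{(1)}|\ge\frac15\min\{1,|u|+\eta|w-\tilde w|\}$.
\item[(J3)] If $|u|\ge20$, then $D^{(2)}\le-\theta/5$.
\end{itemize}
Indeed, $Y=z-a+g^*$ has $1\le\theta Y^{(2)}\le3.1$, so it lies outside $\mathcal E$. Its projection $(p,\theta q)$ satisfies, for some multiplier $\nu\ge0$,
\[
p^2+q^2=1,\qquad Y^{(1)}=(1+\nu)p,\qquad\theta Y^{(2)}=(\theta^2+\nu)q .
\]
Thus $q>0$ and $\nu\ge1/2$. Also $D=(a^{(1)}+p,\ a^{(2)}+\theta(q-\frac12))$. If $|p|>1/2$, then (J1) and (J2) are immediate. Otherwise $q\ge\sqrt3/2$, which gives (J1) and $\nu\le4$. Then (J2) follows from
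\[
D^{(1)}=\frac{(1+\nu\eta)u+\nu\eta\,\xi(w-\tilde w)}{1+\nu}.
\]
If $|u|\ge20$, then $\nu\ge18$ and $q<1/4$, which gives (J3).

\emph{Step 5: the oscillation restarts.} Consider a window whose iterates lie in the strip. By (G3), at least $0.6K$ of the $K$ jobs issued in it are still pending at its end. By (G2) and (G3), at least $0.07K$ of these are aligned and were read at points with $|u|\ge100\sigma_1$ and $|w-\tilde w|\ge100\sigma_2$. By (J2), the value of $\sigma_1$ at the end of the window is at least
\begin{equation}\label{grow}
\min\{1/5,\ 20\sigma_1+20\eta\sigma_2\}.
\end{equation}

Now consider a stretch of updates in the strip within one epoch. After $K^2$ updates, all pending jobs were read in the strip, by (G1). Then (J1) gives $\sigma_1\ge1/3$ or $\sigma_2\ge\theta/3$. By \eqref{grow}, one more window gives $\sigma_1\ge\eta\theta\ge e^{-K}K^{-2}$. After $K$ windows, $\sigma_1\ge1/5$, and this persists from window to window. From then on, by (G2) and (J3), all but $K/100$ of the jobs issued in each window have $D^{(2)}\le-\theta/5$.

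We must also count the $K$ jobs pending at the start of the stretch, and at most $K$ updates at its end. In a stretch of length $N'$, at most $3K^2+N'/100$ delivered jobs therefore fail to raise $w$ by at least $\theta/5$.

\emph{Step 6: the strip cannot be crossed.} Suppose that $\theta w$ first drops below $1$ at time $t_1$. Let $t_0$ be the last earlier time with $\theta w\ge2$. The iterates at times $t_0,\dots,t_1-1$ lie in the strip, and $N=t_1-t_0\ge K^4/2$. Epoch boundaries cut these $N$ updates into at most $2+N/m$ stretches. By Step 5, all but
\[
3K^2(2+N/m)+N/100\le N/50
\]
of them raise $w$ by at least $\theta/5$. By \eqref{small}, the others lower it by at most $2\theta$ each. Hence $w_{t_1}-w_{t_0}\ge N\theta(0.98/5-0.04)>0$, a contradiction. \qed

\end{document}
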